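\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\scrS}{\mathscr{S}}
\newcommand{\scrT}{\mathscr{T}}
\newcommand{\scrU}{\mathscr{U}}
\newcommand{\scrB}{\mathscr{B}}
\newcommand{\scrC}{\mathscr{C}}
\newcommand{\scrI}{\mathscr{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}

\title{Sparsity-Constrained Linear Quadratic Regulation with Constant Weights:\\ Approximation Schemes for Plants of Fixed Dimensions}
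\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the choice of at most $d$ actuation times out of $N$ for a linear time-invariant plant with constant quadratic stage weights and an arbitrary terminal weight. For single-input plants of any fixed order, we give a fully polynomial approximation scheme. It comes within a factor $1+\eps$ of the optimal cost, and its operation count is polynomial in $N$ and $1/\eps$ and independent of the entries of the data. No stability, controllability or conditioning assumption is needed. For any fixed numbers of states and inputs and any fixed $\rho>0$, the same holds if $(1+\rho)d$ actuation times may be used. We also prove that, unless $\mathrm{P}=\mathrm{NP}$, neither relaxation can be dropped. Exact optimization is NP-hard with one input and 13 states. With two inputs, 17 states and no extra actuation, it is NP-hard to approximate the cost within a factor $2^{N-1}$.
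\end{abstract}

\section{Introduction}

A control input is sparse when the actuator is idle at most time instants. Such inputs save energy and network traffic, and they are central to maximum hands-off control \cite{Nagahara}; see \cite{Survey} for a recent survey. A natural way to combine sparsity with good transients is to minimize the linear quadratic (LQ) cost over $N$ steps while actuating at most $d$ times. The difficulty lies in choosing these times.

Optimal timings are known in special cases \cite{Imer,Shi}. Gao and Li \cite{Gao} solved the problem for a scalar state and used branch and bound in general. Convex relaxation \cite{Jiao} and greedy selection \cite{Chamon} have been applied to related scheduling problems. Our starting point is the work of Nishida and Okano \cite{Nishida}, who noted the lack of an efficient method and studied the greedy algorithm. Their approximation factor depends on the data and can be exponentially small in $N$ for an unstable plant.

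The problem is also an instance of sparse least squares, which is NP-hard in general \cite{Natarajan}. An exact polynomial algorithm is known when the input acts freely on every state and has no quadratic cost \cite{Lee}. Approximation schemes exist when the Hessian is banded \cite{Das,Gomez}, or when it or its inverse has a suitable sparsity pattern \cite{Choi}. Their complexity bounds depend on a condition number, as do those of the exact method in \cite{Bhathena}. The Hessian of an LQ problem can have a condition number exponential in $N$, even for a scalar plant.

This paper shows that time invariance removes the need for a conditioning assumption. Let the stage weights be constant, and let the numbers $n$ of states and $m$ of inputs be fixed. We prove the following.
\begin{enumerate}
\item For $m=1$, a schedule with at most $d$ instants and at most $1+\eps$ times the optimal cost can be found in $N^{O(n^3)}\eps^{-n(n+1)}$ operations. One list of schedules serves all initial states (Theorem~\ref{th:main}).
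\item For any $m$ and any fixed $\rho>0$, the same cost is reached with $(1+\rho)d$ instants. The operation count is again polynomial and independent of the data. Both results extend to the cost reduction studied in \cite{Nishida} (Corollary~\ref{cor:other}).
\item Exact optimization is NP-hard for $(n,m)=(13,1)$. If the budget $d$ is enforced, even approximation within $2^{N-1}$ is NP-hard for $(n,m)=(17,2)$. The latter also holds for $(17,1)$ if the state weight may alternate between two matrices (Theorem~\ref{th:hard}).
\end{enumerate}

The algorithm is a form of the relaxed dynamic programming of Lincoln and Rantzer \cite{Lincoln}; see also \cite{Zhang}. It runs the Riccati recursion over all schedules and discards nearly dominated matrices. The error analysis of such pruning is standard. Our contribution is to show that only polynomially many matrices survive, whatever the data, provided that short bursts of actuation are inserted when $m\ge2$. The proof has two steps. First, apart from a bounded number of directions, the cost is polynomially well conditioned in a basis of short inputs. Second, a bounded number of the decisions in a schedule then determine its Riccati matrix up to a polynomial factor. The second step uses barycentric spanners \cite{Awerbuch}. The related idea of guessing a few dominant vectors appears in fixed-dimensional experimental design \cite{Brown}.

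Section~\ref{sec:problem} states the problem and Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:local} constructs the short inputs, and Section~\ref{sec:guarantee} proves the guarantee. Section~\ref{sec:hard} contains the hardness results and a comparison with greedy selection. Section~\ref{sec:conclusion} concludes.

\textbf{Notation:}
For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\adj$ is the adjugate. The $i$th unit vector is $e_i$. We identify a finite sequence $v_0,v_1,\dots$ with the polynomial $v(\zeta)=\sum_i v_i\zeta^i$. We write $\|v\|^2=\sum_i\|v_i\|^2$, which equals the mean of $\|v(\zeta)\|^2$ on the unit circle. For a scalar polynomial $\pi$, its maximum modulus on that circle is $\|\pi\|_\infty$. Constants in $O(\cdot)$ are absolute.

\section{Problem formulation}\label{sec:problem}

Consider the plant
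\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\bbR^n,\quad u_k\in\bbR^m,
\end{equation}
on $\scrT=\{0,\dots,N-1\}$, where $N\ge2$. A \emph{schedule} is a set $\scrS\subseteq\scrT$. Its cost is
\begin{equation}\label{eq:cost}
J(\scrS)=\min\Big\{x_N^\T Q_Nx_N+\sum_{k=0}^{N-1}\big(x_k^\T Qx_k+u_k^\T Ru_k\big)\;:\;u_k=0\text{ for }k\notin\scrS\Big\}.
\end{equation}
We assume only that $Q\succeq0$, $Q_N\succeq0$ and $R\succ0$. This is the problem of \cite{Nishida} with constant stage weights. Given a budget $1\le d\le N$, put
\[
J^*=\min_{|\scrS|\le d}J(\scrS),\qquad f(\scrS)=J(\emptyset)-J(\scrS),\qquad f^*=J(\emptyset)-J^*.
\]
A relative guarantee for $J$ does not imply one for $f$, nor conversely, so we treat both. The data are rational, and \emph{polynomial time} means polynomial in $N$ and in their bit length.

\section{Riccati recursion with pruning}\label{sec:algo}

We describe the algorithm for a wider class of problems, which will be needed for $f$. An \emph{LQ problem with $p$ states} has dynamics $z_{k+1}=A_kz_k+B_ku_k$ with $z_k\in\bbR^p$ and $u_k\in\bbR^m$, a terminal weight $P_N\succeq0$, and stage costs $g_k(z,u)$. Each $g_k$ is a positive semidefinite quadratic form with $g_k(0,u)>0$ for $u\ne0$.

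Let $q_k(z,u)$ be the cost from time $k$ on, for $z_k=z$ and an input sequence $u$. Its minimum over inputs that vanish outside $\scrS$ is a quadratic form $z^\T P_k(\scrS)z$. The matrix $P_k(\scrS)$ is obtained from $P_{k+1}(\scrS)$ by the map $\calR_k^1$ if $k\in\scrS$, and by $\calR_k^0$ otherwise. Here
\[
z^\T\calR_k^1(P)z=\min_u\big\{g_k(z,u)+(A_kz+B_ku)^\T P(A_kz+B_ku)\big\},
\]
and $\calR_k^0$ is defined by taking $u=0$. Since $g_k\ge0$, both maps satisfy
\begin{equation}\label{eq:mono}
P\preceq\lambda P',\ \ \lambda\ge1\quad\Longrightarrow\quad\calR(P)\preceq\lambda\calR(P').
\end{equation}

Throughout the paper, $h=n(m+1)$.

\begin{definition}
Let $K\ge1$ be an integer and $\scrS=\{t_1>t_2>\cdots\}$. The instants $t_K,t_{2K},\dots$ are the \emph{triggers} of $\scrS$. The \emph{padded schedule} $\scrS^+$ is the union of $\scrS$ and the sets $\{t-h,\dots,t-1\}\cap\scrT$ over all triggers $t$.
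\end{definition}

Thus $|\scrS^+|\le(1+h/K)|\scrS|$, and $\scrS^+=\scrS$ when $K>|\scrS|$. For $\scrS\subseteq\{k,\dots,N-1\}$, the elements of $\scrS^+$ below $k$ are $k-1,\dots,k-j$ for some $0\le j\le h$. We call $(|\scrS|,j)$ the \emph{label} of $\scrS$ at time $k$. If two sets with the same label are extended by the same instants below $k$, their padded schedules agree below $k$. Such an extension does not change a padded schedule from time $k$ on.

\begin{algorithm}[ht]
\caption{Riccati recursion with pruning}\label{algo}
\begin{algorithmic}
\Require An LQ problem, integers $d$ and $K$, accuracy $\eps\in(0,1]$
\State $\eta\gets\eps/(2N)$, \ $\calL_N\gets\{\emptyset\}$
\For{$k=N-1,\dots,0$}
  \State $\calL_k\gets$ empty list
  \For{each $\scrS\in\{\scrS',\,\scrS'\cup\{k\}:\scrS'\in\calL_{k+1}\}$ with $|\scrS|\le d$}
    \State Compute $P_k(\scrS^+)$ by one Riccati step
    \If{no $\scrU\in\calL_k$ has the same label and $P_k(\scrU^+)\preceq(1+\eta)P_k(\scrS^+)$}
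      \State Add $\scrS$ to $\calL_k$
    \EndIf
  \EndFor
\EndFor
\State \Return $\{\scrU^+:\scrU\in\calL_0\}$
\end{algorithmic}
\end{algorithm}

The lists in Algorithm~\ref{algo} can be bounded from a very coarse description of the matrices.

\begin{definition}
Let $\Lambda\ge1$. A \emph{$(C,\Lambda)$-cover} of a family of positive semidefinite matrices is a set of at most $C$ matrices $\hat P\succeq0$ such that each member $P$ of the family satisfies $\hat P\preceq P\preceq\Lambda\hat P$ for one of them.
\end{definition}

\begin{proposition}\label{prop:algo}
For every $\scrS$ with $|\scrS|\le d$, there is $\scrU\in\calL_0$ with $P_0(\scrU^+)\preceq(1+\eps)P_0(\scrS)$. If $\{P_k(\scrS^+):|\scrS|\le d\}$ has a $(C,\Lambda)$-cover, then
\begin{equation}\label{eq:list}
|\calL_k|\le(d+1)(h+1)\,C\,(6pN\Lambda/\eps)^{p(p+1)/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\scrS_k=\scrS\cap\{k,\dots,N-1\}$. We claim that $\calL_k$ contains a set $\scrU$ with the label of $\scrS_k$ and with $P_k(\scrU^+)\preceq(1+\eta)^{N-k}P_k(\scrS_k^+)$. This holds for $k=N$. Given such a set at time $k+1$, add $k$ to it exactly when $k\in\scrS$. The resulting candidate has the label of $\scrS_k$ and uses the same Riccati map, so \eqref{eq:mono} preserves the factor. Discarding the candidate loses at most one more factor $1+\eta$, which proves the claim. The first assertion follows from $(1+\eta)^N\le1+\eps$ and $P_0(\scrS^+)\preceq P_0(\scrS)$.

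Next fix $\hat P$ in the cover. Every $P$ with $\hat P\preceq P\preceq\Lambda\hat P$ has the same kernel as $\hat P$. On a complement of this kernel, choose coordinates in which $\hat P=I$. Then $P\succeq I$, and its entries lie in $[-\Lambda,\Lambda]$. Divide that interval into at most $3p\Lambda/\eta$ cells of length at most $\eta/p$. If the corresponding entries of $P$ and $P'$ lie in the same cells, then $P\preceq P'+\eta I\preceq(1+\eta)P'$, and likewise with the roles exchanged. The algorithm therefore keeps at most one set for each label, each $\hat P$ and each choice of cells.
\end{proof}

The cover is used only in the analysis. The algorithm does not compute it.

\section{Explicit form of local inputs and their cost}\label{sec:local}

We now construct short inputs that take the plant from rest to rest. Define
\[
a(\zeta)=\det(\zeta I-A),\quad b(\zeta)=\det(I-\zeta A),\quad D(\zeta)=\zeta\adj(I-\zeta A)B,\quad
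M=\begin{bmatrix}bR^{1/2}\\ Q^{1/2}D\end{bmatrix}.
\]
The polynomial matrix $M$ has size $(m+n)\times m$ and degree at most $n$. Among its $m\times m$ submatrices, let $M_0$ be one whose determinant $\Delta$ has the largest $\|\Delta\|_\infty$. The first $m$ rows show that $\Delta\ne0$. Put
\begin{equation}\label{eq:G}
G=\frac{a\,b\,\adj(M_0)}{\|a\|_\infty\|\Delta\|_\infty},
\end{equation}
where $\adj(M_0)=1$ if $m=1$. The degree of $G$ is at most $2n+n(m-1)=h$.

\begin{definition}
Let $1\le\ell\le N$. A \emph{local input of length $\ell$} is a sequence $u=Gv$, where $v$ is an $\bbR^m$-valued polynomial of degree less than $\ell-h$. For $\ell\le h$, only $v=0$ is allowed.
\end{definition}

The coefficient $v_i$ affects only $u_i,\dots,u_{i+h}$. Let $\xi_0=0,\xi_1,\dots$ be the response of \eqref{eq:plant} to $u$ from rest, and put $V(u)=\sum_{i<\ell}(\xi_i^\T Q\xi_i+u_i^\T Ru_i)$. Finally, let
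\[
\chi=\begin{cases}1,&m=1,\\ (1+\|A\|)^{2n}\big(\|R\|+\|Q\|\|B\|^2\big)\|R^{-1}\|,&m\ge2.\end{cases}
\]

\begin{proposition}\label{prop:local}
There is $\sigma>0$ such that every local input $u=Gv$ of length $\ell$ satisfies
\begin{gather}
\xi_\ell=0,\qquad \sum_{i<\ell}\xi_i^\T QA^ix=0\quad\text{for all }x\in\bbR^n,\label{eq:orth}\\
(2N)^{-2h}\|v\|^2\le V(u)\le m(m+n)\|v\|^2,\label{eq:v}\\
\sigma\|u\|^2\le V(u)\le(n+1)(2N)^{8n}\chi\,\sigma\|u\|^2.\label{eq:u}
\end{gather}
The local inputs of length $\ell$ form a subspace of $\bbR^{m\ell}$ of codimension at most $mh$.
\end{proposition}

\begin{remark}
The constants in \eqref{eq:v} do not depend on the plant or the weights. For one input, neither does the ratio of the constants in \eqref{eq:u}. That inequality concerns the coordinates in which sparsity is imposed, which is why no padding is needed when $m=1$.
\end{remark}

The proof uses a uniform version of a classical estimate for banded Toeplitz matrices; compare \cite{Bottcher}.

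\begin{lemma}\label{lem:poly}
Let $\pi\ne0$ be a scalar polynomial and $v$ a vector polynomial, both with complex coefficients. If $\deg(\pi v)<N$, then $\|\pi v\|\ge(2N)^{-\deg\pi}\|\pi\|_\infty\|v\|$.
\end{lemma}

\begin{proof}
First let $\pi=\zeta-\alpha$ with $|\alpha|\le1$, and put $y=\pi v$. Then $v_i=\sum_{j=0}^{N-1}\alpha^jy_{i+1+j}$, so $\|v\|\le N\|y\|$. Since $\|\pi\|_\infty\le2$, the claim follows. The case $|\alpha|>1$ reduces to this one, because $|\zeta-\alpha|=|\alpha|\,|\zeta-1/\bar\alpha|$ on the unit circle. For general $\pi$, apply the bound to one linear factor at a time and use the submultiplicativity of $\|\cdot\|_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $y=a\adj(M_0)v/(\|a\|_\infty\|\Delta\|_\infty)$, so that $u=by$. As formal power series,
\[
\xi=\zeta(I-\zeta A)^{-1}Bu=Dy.
\]
Hence $\xi$ is a polynomial of degree at most $h+\deg v<\ell$, and $\xi_\ell=0$. Moreover, $\xi=a\xi'$ for a polynomial $\xi'$. The Cayley--Hamilton theorem gives
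\[
\sum_i\xi_i^\T QA^ix=\sum_j(\xi_j')^\T QA^ja(A)x=0,
\]
which proves \eqref{eq:orth}.

We have
\[
V(u)=\|My\|^2=\frac{\|aM\adj(M_0)v\|^2}{\|a\|_\infty^2\|\Delta\|_\infty^2}.
\]
By Cramer's rule, each entry of $M\adj(M_0)$ is zero or, up to sign, an $m\times m$ minor of $M$. Its modulus on the unit circle is thus at most $\|\Delta\|_\infty$. This gives the upper bound in \eqref{eq:v}. The rows belonging to $M_0$ contribute $\|a\Delta v\|^2$ to the numerator. Applying Lemma~\ref{lem:poly} to $a$ and then to $\Delta$ gives the lower bound, since $\deg a+\deg\Delta\le h$. In particular, $v\mapsto Gv$ is injective, which proves the statement on the codimension.

For $m=1$, the polynomial $G$ is scalar, and Lemma~\ref{lem:poly} gives
\[
(2N)^{-h}\|G\|_\infty\|v\|\le\|u\|\le\|G\|_\infty\|v\|.
\]
Together with \eqref{eq:v} and $h=2n$, this yields \eqref{eq:u} with $\sigma=(2N)^{-2h}\|G\|_\infty^{-2}$.

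For $m\ge2$, take $\sigma=1/\|R^{-1}\|$. The lower bound in \eqref{eq:u} is immediate. On the unit circle, $|b|$ and $\|\adj(I-\zeta A)\|$ are at most $(1+\|A\|)^n$, so $V(u)\le\chi\sigma\|y\|^2$. Since $\|b\|_\infty\ge|b(0)|=1$, Lemma~\ref{lem:poly} gives $\|y\|\le(2N)^n\|u\|$, and the upper bound follows.
\end{proof}

\section{Performance guarantee of the pruned recursion}\label{sec:guarantee}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $\eps,\rho\in(0,1]$, and apply Algorithm~\ref{algo} to \eqref{eq:plant} and \eqref{eq:cost}. Its output does not depend on $x_0$. For every $x_0$, the output contains a schedule $\scrS$ with
\[
J(\scrS)\le(1+\eps)J^*.
\]
The sizes of the output schedules and the number of arithmetic operations are bounded as follows.
\begin{enumerate}
\item[(a)] For $m=1$ and $K=d+1$: at most $d$ instants, and $N^{O(n^3)}\eps^{-n(n+1)}$ operations.
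\item[(b)] For any $m$ and $K=\lceil h/\rho\rceil$: at most $(1+\rho)d$ instants, and $N^{O(n^3m^3/\rho)}\eps^{-n(n+1)}$ operations.
\item[(c)] For any $m$ and $K=d+1$: at most $d$ instants, and $N^{O(n^3m^3)}(\chi/\eps)^{n(n+1)}$ operations.
\end{enumerate}
All numbers computed have polynomial bit length.
\end{theorem}

The number $\chi$ does not involve $N$, $Q_N$ or $x_0$. Part (c) therefore gives a fully polynomial scheme within the budget for every fixed $(A,B,Q,R)$, including unstable plants.

We prepare the proof with two lemmas. The first is the existence of barycentric spanners.

\begin{lemma}[\cite{Awerbuch}]\label{lem:span}
Every finite family of vectors in a real vector space has a linearly independent subfamily such that each member of the family is a linear combination of it with coefficients in $[-1,1]$.
\end{lemma}

Indeed, one takes from the family a basis of its span with the largest absolute determinant and applies Cramer's rule. The second lemma says that, among many decoupled constraints, a few account for the optimal value up to a controlled factor.

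\begin{lemma}\label{lem:few}
Let $q(w,v)$ be a positive semidefinite quadratic form, where $w$ has dimension at most $r$ and $r\ge1$. Suppose that $\sigma\|v\|^2\le q(0,v)\le\kappa\sigma\|v\|^2$ with $\sigma>0$ and $\kappa\ge1$. Consider at most $\nu$ systems of homogeneous linear equations in $(w,v)$, where $\nu\ge1$, such that no coordinate of $v$ occurs in two systems. For a set $\scrC$ of these systems, let $\phi_\scrC(w)\in[0,\infty]$ be the minimum of $q(w,v)$ over all $v$ satisfying them. Let $\phi$ correspond to all the systems. Then there is $\scrC$ with $|\scrC|\le r$ such that
\[
\phi_\scrC(w)\le\phi(w)\le\kappa r^2\nu\,\phi_\scrC(w)\quad\text{for all }w.
\]
\end{lemma}

\begin{proof}
Completing the square gives $q(w,v)=\tilde q(w)+q(0,v-Ew)$, with $\tilde q\ge0$ and a matrix $E$. Let $\psi_i(w)\in[0,\infty]$ be the minimum of $\|v-Ew\|^2$ subject to system $i$. The systems involve disjoint sets of coordinates of $v$, so the minimum subject to all systems in $\scrC$ is $\sum_{i\in\scrC}\psi_i(w)$. Hence
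\begin{equation}\label{eq:sandwich}
\tilde q+\sigma\sum_{i\in\scrC}\psi_i\le\phi_\scrC\le\kappa\Big(\tilde q+\sigma\sum_{i\in\scrC}\psi_i\Big).
\end{equation}

Each $\psi_i$ is finite exactly on a subspace $H_i$, where it is a positive semidefinite quadratic form. Let $H=\bigcap_iH_i$. Choose at most $r-\dim H$ indices whose subspaces already have intersection $H$, and put them into $\scrC$. Outside $H$, both $\phi$ and $\phi_\scrC$ are then infinite.

On $H$, write each $\psi_i$ as a sum of at most $r$ squares of linear functionals. Apply Lemma~\ref{lem:span} to all these functionals, of which there are at most $r\nu$. It selects at most $\dim H$ of them, and we add their systems to $\scrC$. By the Cauchy--Schwarz inequality, the square of each functional is at most $r$ times the sum of the selected squares. Thus $\sum_i\psi_i\le r^2\nu\sum_{i\in\scrC}\psi_i$ on $H$. Now \eqref{eq:sandwich} gives the upper bound. The lower bound holds for every $\scrC$.
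\end{proof}

Call an LQ problem \emph{compatible} if $q_k(0,u)=V(u)$ for every $k$ and every local input $u$ of length $N-k$ applied from time $k$. The original problem is compatible, since $\xi_\ell=0$ in \eqref{eq:orth}.

\begin{proposition}\label{prop:cover}
Consider a compatible LQ problem with $p$ states. Let $r=p+mh$ and $k\in\scrT$.
\begin{enumerate}
\item[(i)] The family $\{P_k(\scrS):\scrS\subseteq\scrT\}$ has a $(C,\Lambda)$-cover with
\[
C=(mN+1)^{2r},\qquad \Lambda=(n+1)(2N)^{8n}\chi\,(1+m^2hN)\,r^2mN.
\]
\item[(ii)] The family $\{P_k(\scrS^+):\scrS\subseteq\scrT\}$ has a $(C,\Lambda)$-cover with
\[
C=(N+1)^{r(K+1)},\qquad \Lambda=m(m+n)(2N)^{2h}\,r^2N.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Regard an input from time $k$ on as a vector with at most $mN$ scalar coordinates. By Proposition~\ref{prop:local}, the local inputs form the kernel of a matrix $F$ with at most $mh$ rows. Fix $F$ and denote its columns by $F_i$.

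Let $\scrI$ be the set of coordinates that belong to instants in $\scrS$. Apply Lemma~\ref{lem:span} to $(F_i)_{i\in\scrI}$, and let $\scrB\subseteq\scrI$ be the selected set, so that $|\scrB|\le mh$. Let $\scrU$ consist of all coordinates $i$, in $\scrI$ or not, for which
\[
F_i=\sum_{j\in\scrB}\gamma_{ij}F_j\quad\text{with }|\gamma_{ij}|\le1.
\]
Then $\scrB\subseteq\scrI\subseteq\scrU$, and $\scrU$ depends only on $\scrB$. Every input supported in $\scrU$ has a unique representation
\[
u=\sum_{j\in\scrB}y_je_j+\sum_{i\in\scrU\setminus\scrB}v_i\Big(e_i-\sum_{j\in\scrB}\gamma_{ij}e_j\Big).
\]
The second sum lies in $\ker F$, so it is a local input. Its squared norm is between $\|v\|^2$ and $(1+m^2hN)\|v\|^2$. Put $w=(z,y)$. By compatibility and \eqref{eq:u}, the form $q_k(z,u)$, written in $(w,v)$, satisfies the hypothesis of Lemma~\ref{lem:few} with
\[
\kappa=(n+1)(2N)^{8n}\chi\,(1+m^2hN).
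\]

The input $u$ is supported in $\scrI$ exactly when $v_i=0$ for all $i\in\scrU\setminus\scrI$. Treat each of these equations as one system. The lemma selects $\scrC\subseteq\scrU\setminus\scrI$ with $|\scrC|\le r$. Minimizing its conclusion over $y$ gives $\hat P\preceq P_k(\scrS)\preceq\Lambda\hat P$, where $z^\T\hat Pz$ is the minimum of $q_k(z,u)$ over inputs supported in $\scrU\setminus\scrC$. The matrix $\hat P$ depends only on $(\scrB,\scrC)$, and there are at most $(mN+1)^{2r}$ such pairs.

(ii) Write an input from time $k$ on as $u=Yy+Gv$, where the columns of $Y$ form a basis of a complement of the local inputs. Then $w=(z,y)$ has dimension at most $r$. By \eqref{eq:v}, the hypothesis of Lemma~\ref{lem:few} holds with $\kappa=m(m+n)(2N)^{2h}$.

Call an instant $t\ge k$ \emph{idle} if $t\in\scrT\setminus\scrS^+$. List the idle instants in increasing order, and start a new \emph{group} whenever two successive ones differ by more than $h$. If the coefficients of $v$ are indexed from $k$, the equation $u_t=0$ involves only $y$ and $v_{t-h},\dots,v_t$. Different groups therefore involve disjoint sets of coordinates of $v$. Treat the equations of each group as one system. Lemma~\ref{lem:few}, followed by minimization over $y$, gives
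\[
P_k(\hat\scrS)\preceq P_k(\scrS^+)\preceq\Lambda P_k(\hat\scrS),
\]
where $\hat\scrS$ is the complement of a union of at most $r$ groups.

It remains to count the possible groups. Let a group have first instant $t$ and last instant $t'$. No trigger $s$ lies between them. Otherwise, since $t$ is idle, we would have $t<s-h$, and the active instants $s-h,\dots,s$ would split the group. A trigger after $t'$ adds no instant before $t'$, since $t'$ is idle. Hence all active instants between $t$ and $t'$ belong to $\scrS$. There are at most $K-1$ of them, because any $K$ successive elements of $\scrS$ include a trigger. These instants and $t,t'$ determine the group. So there are fewer than $(N+1)^{K+1}$ possible groups, and at most $(N+1)^{r(K+1)}$ possible sets $\hat\scrS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $J(\scrS)=x_0^\T P_0(\scrS)x_0$. Proposition~\ref{prop:algo}, applied to an optimal schedule for $x_0$, gives the bound on the cost. The bounds on the sizes follow from the definition of padding.

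Now let $p=n$, so that $h=O(nm)$ and $r=O(nm^2)$. In cases (a) and (c) there is no padding, and Proposition~\ref{prop:cover}(i) gives $C=N^{O(nm^3)}$ and $\Lambda=\chi N^{O(nm)}$. In case (b), Proposition~\ref{prop:cover}(ii) gives $C=N^{O(n^2m^3/\rho)}$ and $\Lambda=N^{O(nm)}$. At time $k$, the algorithm forms at most $2|\calL_{k+1}|$ candidates and compares each with at most $|\calL_k|$ matrices. Each comparison is a semidefiniteness test, done by symmetric Gaussian elimination. The operation counts now follow from \eqref{eq:list}.

Finally, each stored matrix is the exact matrix of a schedule. It is thus a Schur complement in a principal submatrix of the matrix of $q_k$. That matrix has order at most $p+mN$ and entries of polynomial bit length, so the Schur complement has polynomial bit length as well.
\end{proof}

\begin{remark}\label{rem:vary}
Suppose that the stage weights vary, with $Q\preceq Q_k\preceq\mu Q$ and $R\preceq R_k\preceq\mu R$ for $k<N$. Then $V(u)\le q_k(0,u)\le\mu V(u)$ on local inputs, which multiplies $\kappa$ and $\Lambda$ by $\mu$. Theorem~\ref{th:main} holds with the operation counts multiplied by $\mu^{n(n+1)}$.
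\end{remark}

The same method handles other measures of performance. One of them concerns a plant driven by independent zero-mean noise of covariance $W$, with a schedule fixed in advance and state feedback at the scheduled instants. By the standard stochastic Riccati recursion, its optimal expected cost is
\[
J_W(\scrS)=J(\scrS)+\sum_{t=1}^N\tr[WP_t(\scrS)].
\]

\begin{corollary}\label{cor:other}
Fix $n$, $m$ and $\rho$, and let $x_0$ be given. In each case of Theorem~\ref{th:main}, one can compute a schedule $\scrS$ that obeys the size bound of that case and any chosen one of the following guarantees:
\begin{enumerate}
\item[(i)] $f(\scrS)\ge(1-\eps)f^*$;
\item[(ii)] $J(\scrS)-J(\scrT)\le(1+\eps)\big(J^*-J(\scrT)\big)$;
\item[(iii)] $J_W(\scrS)\le(1+\eps)\min_{|\scrS'|\le d}J_W(\scrS')$.
\end{enumerate}
The running time is polynomial in $N$, $1/\eps$ and the bit length of the data, and in case (c) also in $\chi$.
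\end{corollary}

\begin{proof}
The proof of Theorem~\ref{th:main} gives polynomial bounds for every compatible problem with at most $n+1$ states. Below, $q_k$ and $P_k$ refer to the original problem.

(i) Write $q_0(x_0,u)=J(\emptyset)+2c(u)+q_0(0,u)$, where $c(u)=\sum_kc_k^\T u_k$. For nonempty $\scrS$, the value $f(\scrS)$ is the maximum of $c(u)^2/q_0(0,u)$ over nonzero inputs supported in $\scrS$. Let $\gamma=\max_kf(\{k\})\le f^*$. If $\gamma=0$, then $c=0$ and $f$ vanishes identically.

Otherwise, add a state $s_{k+1}=s_k+c_k^\T u_k$ and a terminal cost $s_N^2/\gamma$. The functional $c$ is the cross term between the free and the forced response. By \eqref{eq:orth} with $x=A^kx_0$, it vanishes on local inputs applied from time $k$. The new problem is therefore compatible. From the initial state $(x,s)=(0,1)$, the cost of a schedule is
\[
\min_u\Big\{q_0(0,u)+\frac{(1+c(u))^2}{\gamma}\Big\}=\frac1{f(\scrS)+\gamma}.
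\]
With accuracy $\eps/2$, we obtain $f(\scrS)+\gamma\ge(1-\eps/2)(f^*+\gamma)$. Since $\gamma\le f^*$, this gives (i).

(ii) Let $\Pi_k=P_k(\scrT)$. Use zero terminal cost and the stage costs
\[
g_k(x,u)=x^\T Qx+u^\T Ru+(Ax+Bu)^\T\Pi_{k+1}(Ax+Bu)-x^\T\Pi_kx.
\]
They are nonnegative by the Riccati recursion. Their sum from time $k$ on is $q_k(x,u)-x^\T\Pi_kx$. Thus the new problem is compatible, and it assigns the cost $J(\scrS)-J(\scrT)$ to $\scrS$.

(iii) Run the algorithm on the matrices $\diag\{P_k,s_k\}$, where $s_k=\sum_{t>k}\tr[WP_t]$. The update $(P,s)\mapsto(\calR(P),s+\tr[WP])$ satisfies \eqref{eq:mono}, and enlarging a schedule increases neither block. Hence Proposition~\ref{prop:algo} remains valid. For each $t\ge k$, take $\hat P_t\preceq P_t\preceq\Lambda\hat P_t$ from Proposition~\ref{prop:cover}, with $\hat P_N=Q_N$. Then $\hat s=\max_{t>k}\tr[W\hat P_t]$ satisfies $\hat s\le s_k\le N\Lambda\hat s$ and takes at most $NC$ values. The matrices $\diag\{\hat P_k,\hat s\}$ form an $(NC^2,N\Lambda)$-cover.
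\end{proof}

Guarantee (ii) bounds the relative error in the price paid for sparsity. It remains informative when $J^*$ is very close to the unconstrained optimum.

\section{Hardness and comparison with the existing results}\label{sec:hard}

\subsection{Limits of polynomial-time algorithms}

The next theorem shows why Theorem~\ref{th:main}(a) is approximate, and why it assumes one input and constant weights.

\begin{theorem}\label{th:hard}
\leavevmode
\begin{enumerate}
\item[(a)] Computing $J^*$ is NP-hard for $n=13$ and $m=1$.
\item[(b)] For $n=17$, $m=2$ and instances with $J(\emptyset)=1$, it is NP-hard to distinguish $J^*\le2^{-N}$ from $J^*\ge1-2^{-N}$.
\item[(c)] Statement (b) also holds for $n=17$ and $m=1$ if the state weight is $Q$ at even instants and zero at odd instants.
\end{enumerate}
In the settings of (b) and (c), unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm that returns at most $d$ instants can guarantee $J(\scrS)\le2^{N-1}J^*$, and none can guarantee $f(\scrS)\ge2^{1-N}f^*$.
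\end{theorem}

These instances are described by a bounded number of matrix entries, so we cannot assign a separate number to each instant. Instead, we pack a \textsc{Subset Sum} instance into the digits of one integer, as in Kronecker substitution. The choice of one instant from each pair in (b) follows the use of spikes in matroid hardness proofs \cite{Hlineny}.

\begin{lemma}\label{lem:ss}
Given $L\ge1$ in unary and positive integers $\alpha,\beta,\gamma,\tau$ in binary, define
\[
w_{3i}=\alpha\beta^i,\qquad w_{3i+1}=-2^i,\qquad w_{3i+2}=-\gamma2^i\qquad(i\ge0).
\]
It is NP-hard to decide whether some subfamily of $w_0,\dots,w_{3L-1}$ sums to $\tau$.
\end{lemma}

\begin{proof}
We reduce from \textsc{Subset Sum} \cite{Garey}, with positive integers $a_0,\dots,a_\nu$, where $\nu\ge1$, and a target $0<t\le\sum_ja_j$. Let $\beta\ge4$ be the least power of two that exceeds $\sum_ja_j$. Put
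\[
L=\nu\log_2\beta\ge\nu+1,\qquad\alpha=\sum_ja_j\beta^{\nu-j},\qquad\gamma=\beta^{\nu+1},\qquad\tau=t\beta^\nu.
\]
A subfamily sums to $\tau$ exactly when
\begin{equation}\label{eq:digits}
\alpha\sum_{i<L}\sigma_i\beta^i=Y+t\beta^\nu+Z\beta^{\nu+1}
\end{equation}
for some bits $\sigma_i$ and integers $0\le Y,Z<2^L=\beta^\nu$. The multiplication on the left produces no carries in base $\beta$, and its digit at $\beta^\nu$ is $\sum_j\sigma_ja_j$. Hence \eqref{eq:digits} implies $\sum_j\sigma_ja_j=t$. Conversely, given such bits, set $\sigma_i=0$ for $i>\nu$. The left side is then less than $\beta^{2\nu+1}$, so its lower and upper digits provide $Y$ and $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Take an instance of Lemma~\ref{lem:ss}, and set $d=3L$ and $N=2d$. For an integer $\lambda\ge1$, define $v_{2j}=\lambda^jw_j$ and $v_{2j+1}=0$. This sequence satisfies the linear recurrence with characteristic polynomial $(\zeta^6-\lambda^3\beta)(\zeta^6-2\lambda^3)$. Hence $v_j=c^\T F^jg$, where $F$ is the invertible $12\times12$ companion matrix, $c=e_1$, and $g=(v_0,\dots,v_{11})^\T$. The system $z_{k+1}=Fz_k+gu_k$ satisfies
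\begin{equation}\label{eq:acc}
c^\T z_N=c^\T F^Nz_0+\sum_{i=0}^{d-1}\lambda^{d-1-i}w_{d-1-i}\,u_{2i+1}.
\end{equation}
All data below have polynomial bit length and are computable in polynomial time.

(a) Take $\lambda=1$ and choose $z_0$ with $c^\T F^Nz_0=-\tau$. Add the integrator $s_{k+1}=s_k+u_k$ with $s_0=-(d+1)$. Use $Q=0$, $R=1$ and the terminal cost $s_N^2+(c^\T z_N)^2$. Solving the least squares problem gives
\[
J(\scrS)=y^\T\Gamma^{-1}y,\qquad y=\begin{bmatrix}d+1\\\tau\end{bmatrix},\qquad
\Gamma=I+\sum_{k\in\scrS}\begin{bmatrix}1\\v_{N-1-k}\end{bmatrix}\begin{bmatrix}1\\v_{N-1-k}\end{bmatrix}^\T.
\]
By the Cauchy--Schwarz inequality, $(d+1)^2\le(e_1^\T\Gamma e_1)J(\scrS)=(1+|\scrS|)J(\scrS)$, with equality exactly when $y$ is parallel to $\Gamma e_1$. Therefore $J^*\le d+1$ exactly when some $\scrS$ of size $d$ has $\sum_{k\in\scrS}v_{N-1-k}=\tau$. The odd instants carry $w_0,\dots,w_{d-1}$, and the $d$ even instants carry zeros. So this happens exactly when the instance is solvable.

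(b) Let
\[
\theta=2^{-N},\qquad\Sigma=\sum_{j<d}|w_j|,\qquad\lambda=16\Sigma/\theta^2,\qquad\delta=\theta/(2d\lambda^{2d}).
\]
Write $u_k=(u_k',u_k'')$ and $y_k=u_{k-1}'+u_k''$. The 17 states at time $k$ are $z_k$, which is driven by $u''$, the four numbers $u_{k-1}',y_{k-1},y_{k-2},y_{k-3}$, and a constant equal to $1$. All but the constant start at zero. Put $\bar y_i=\lambda^{-i}y_{2i+1}$ and $\bar y=\bar y_{d-1}$. The stage cost is
\[
\tfrac\theta2(y_{k-1}-\lambda y_{k-3})^2+\delta\|u_k\|^2,
\]
and the terminal cost is
\[
\tfrac\theta2(y_{N-1}-\lambda y_{N-3})^2+(\bar y-1)^2+\tfrac{16}{\theta^2}\big(\lambda^{1-d}c^\T z_N-\tau\bar y\big)^2.
\]
These have the form required in \eqref{eq:cost}, and $J(\emptyset)=1$.

Suppose that $\sum_{i\in\scrI}w_{d-1-i}=\tau$. For $0\le i<d$, set $u_{2i+1}''=\lambda^i$ if $i\in\scrI$, and $u_{2i}'=\lambda^i$ otherwise. Set all other input values to zero. This uses $d$ instants and gives $y_{2i+1}=\lambda^i$ and $y_{2i}=0$. By \eqref{eq:acc}, the only nonzero state cost is $\theta/2$, at $k=2$. The input cost is at most $\theta/2$. Thus $J^*\le\theta$.

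Suppose now that the instance has no solution. Consider an input with at most $d$ active instants and cost at most $1$. Then $|y_{2i+1}-\lambda y_{2i-1}|\le2/\theta$ for $0\le i<d$, and hence
\begin{equation}\label{eq:flat}
|\bar y_i-\bar y|\le\frac2\theta\sum_{j\ge1}\lambda^{-j}\le\frac4{\theta\lambda}=\frac\theta{4\Sigma}.
\end{equation}
If some pair $\{2i,2i+1\}$ has no active instant, then $\bar y_i=0$, and so $|\bar y|\le\theta/4$. Otherwise, each of the $d$ pairs has exactly one. Let $\scrI$ consist of those $i$ for which $2i+1$ is active. Then $u_{2i+1}''=\lambda^i\bar y_i$ for $i\in\scrI$, and $u_{2i+1}''=0$ for $i\notin\scrI$. By \eqref{eq:acc} and the last term of the terminal cost,
\[
\Big|\sum_{i\in\scrI}w_{d-1-i}\bar y_i-\tau\bar y\Big|\le\frac\theta4.
\]
The number $\sum_{i\in\scrI}w_{d-1-i}-\tau$ is a nonzero integer, so \eqref{eq:flat} gives $|\bar y|\le\theta/2$. In both cases the cost is at least $(\bar y-1)^2\ge1-\theta$. Thus $J^*\ge1-\theta$.

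(c) Use the same construction with one input $u_k=u_k'=u_k''$, and charge the state cost only at even $k$. Both halves of the argument remain valid, since the remaining costs involve $y_j$ only for odd $j$.

Finally, either of the stated guarantees would produce a schedule with $J(\scrS)<1-\theta$ on every solvable instance. No such schedule exists on the others.
\end{proof}

In (b), the number $\chi$ is exponentially large, so there is no conflict with Theorem~\ref{th:main}(c). In (c), the weights admit no finite $\mu$ in Remark~\ref{rem:vary}.

\subsection{Comparison with the greedy algorithm}

The greedy algorithm has no positive data-independent guarantee for $f$, even in the setting of Theorem~\ref{th:main}(a). The following example is a dynamic version of the suppressor effect in regression \cite{Das}. Let $n=N=3$ and $d=2$. Let $A$ be the cyclic permutation $e_1\mapsto e_2\mapsto e_3\mapsto e_1$, and take $B=e_1$, $Q=0$ and $R=\theta^2$ with $0<\theta<1$. Choose
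\[
x_0=\Big(\frac1{2\theta},\frac1{2\theta},2\theta\Big)^\T,\qquad
Q_N=\begin{bmatrix}1+\theta^2&\theta^2-1&0\\\theta^2-1&1+\theta^2&0\\0&0&1\end{bmatrix}.
\]
Since $x_3=x_0+(u_2,u_1,u_0)^\T$, we find
\[
f(\{0\})=\frac{4\theta^2}{1+\theta^2},\qquad f(\{1\})=f(\{2\})=\frac{\theta^2}{1+2\theta^2},\qquad f(\{1,2\})=\frac23.
\]
The greedy algorithm first selects instant $0$, which is decoupled from the others. Its total gain is at most $5\theta^2$, so its ratio tends to zero with $\theta$. Corollary~\ref{cor:other} gives the ratio $1-\eps$ on this whole class of problems.

For the unstable five-state plant simulated in \cite{Nishida}, the factor stated there decays exponentially with $N$, because it contains the inverse square of the largest eigenvalue of a finite-horizon Gram matrix. For the same plant and weights, $\chi$ is a constant. Case (c) of Corollary~\ref{cor:other} then gives the ratio $1-\eps$ within the budget, in time polynomial in $N$ and $1/\eps$.

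\begin{remark}
Our proofs do not use the bounds of \cite{Nishida}, and the curvature bound in Theorem~1 of that paper does not hold as stated. Take $n=N=2$, let $A$ exchange the two coordinates, and put $B=e_1$, $Q=0$, $R=1$, $Q_N=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ and $x_0=(5,-1)^\T$. Then $f(\{0\})=3$ and $f(\{1\})=f(\{0,1\})=27$, so the curvature is $1$. The stated upper bound is less than $1$, since both single instants have positive gain.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For time-invariant plants of fixed dimensions with constant stage weights, sparse LQ regulation can be approximated to any accuracy in polynomial time, without assumptions on stability or conditioning. One input requires no extra actuation. Several inputs require only an arbitrarily small fixed fraction of extra instants, and some extra actuation is unavoidable in general unless $\mathrm{P}=\mathrm{NP}$. The exponents in our worst-case bounds are large, and we make no claim about practical running times. We leave open how far they can be reduced, the least order at which exact single-input optimization is hard, and whether $o(d)$ extra instants suffice for several inputs.

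\end{document}
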